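\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{On the Limits of Deterring Coordination\\ among Value-Maximizing Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-maximizing auto-bidders with Return-on-Spend (RoS) constraints are known to benefit from coordinating in second-price auctions. We ask how much of this benefit a platform can remove by changing the auction. The \emph{coordination gain} of an auction is the largest factor by which a coalition can multiply its total equilibrium value, while every member meets its RoS constraint and the outside bidders keep their strategies. It is infinite for first-price and second-price auctions.

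We determine the smallest possible gain over all prior-free auctions that treat each round separately and never pay bidders, allowing arbitrary messages and randomization. Suppose there are $n$ bidders, and every market with i.i.d.\ values must have an equilibrium with a $1/\Pi$ fraction of the optimal welfare, where $\Pi\ge2$. Then the smallest gain is $(1+o(1))\,\ell/\ln\ell$ as $\ell=\ln n/\ln\Pi\to\infty$. A bounded gain therefore costs a welfare factor polynomial in $n$. The lower bound needs neither side payments nor sharing of values. The optimum is attained by a simple truthful auction, which also bounds the gain for overbidding algorithms that meet their RoS constraints, whether or not they converge. The results extend to position auctions with $n^{o(1)}$ slots.
\end{abstract}

\section{Introduction}

Advertisers increasingly delegate bidding to algorithms that maximize value subject to a Return-on-Spend (RoS) constraint \cite{ABM}. Many of these auto-bidders answer to the same agency or the same advertiser, and so have no need to bid against each other. Guan, Zhang, Feng, and Lin \cite{GZFL} showed that such coordination works in repeated second-price auctions. Their coalition has i.i.d.\ values, runs mirror descent, and faces an i.i.d.\ outside bid. Letting only its highest-value member bid weakly increases its long-run value. They ask what happens in other formats, including first-price and generalized second-price (GSP) auctions.

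For the platform, this is a design question. If the advantage of coordination comes from the second-price rule, the platform can remove it by changing the rule. If it comes from value maximization itself, the platform needs to know how small the advantage can be made, and at what cost. Studying formats one at a time cannot settle this, because the best format may be none of the familiar ones.

In this work, we optimize over all formats. We measure an auction by its \emph{coordination gain}: the worst-case factor by which a coalition can multiply its total equilibrium value while each member meets its own RoS constraint. As in \cite{GZFL}, the outside bidders do not react. The auction may be randomized, asymmetric, and non-truthful, and it may use any message space. We require that it is fixed before the market is known, has no memory across rounds, and never pays bidders. A free lottery leaves no payments to save but wastes welfare, so we also ask for \emph{$\Pi$-efficiency}: every market with i.i.d.\ values has at least one equilibrium with a $1/\Pi$ fraction of the optimal welfare.

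Our main result (Theorem~\ref{thm:main}) is that, for $n$ bidders and $\Pi\ge2$, the smallest gain of a $\Pi$-efficient auction is
\[
(1+o(1))\,\frac{\ell}{\ln\ell}\qquad\text{as}\qquad \ell=\frac{\ln n}{\ln\Pi}\to\infty .
\]
For constant $\Pi$ this is $\Theta(\log n/\log\log n)$. The gain can be kept bounded if and only if $\Pi=n^{\Omega(1)}$. First-price and second-price auctions have infinite gain already with three bidders.

The lower bound (Theorem~\ref{thm:lower}) shows that efficiency itself creates the opportunity to coordinate. When many bidders have nearly equal values, an efficient auction must charge them almost all of their value. It must also let a bidder win much more often by paying slightly more per unit. A coalition recovers its payments on queries where only members compete, and spends the savings on queries that outsiders used to win. Each member does this by changing its own bidding function, so no money or information changes hands.

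The matching upper bound (Theorem~\ref{thm:upper}) is attained by the truthful auction in which bidder $i$ wins with probability $n^{-1/q}(b_i/\|b\|_q)^{q-1}$, where $q=\ell$. The bound holds even if the coalition sees all values and outside bids before bidding. At the cost of a factor of two, it also covers side payments, adversarial values, and any overbidding algorithms that meet the RoS constraints (Theorem~\ref{thm:dynamic}). This includes mirror descent with expected-utility feedback, up to an $o(T)$ term over $T$ rounds.

Section~\ref{sec:position} extends the result to position auctions with $n^{o(1)}$ slots, where the formats under comparison include GSP.

\subsection{Related Work}

The closest work is \cite{GZFL}, which fixes the second-price auction and compares a specific coordination mechanism with independent bidding in each market. We vary the auction and study the worst market. Coordination among utility maximizers has been studied in second-price auctions \cite{GM}, in GSP and VCG auctions \cite{DGP}, and in repeated auctions with budgets \cite{CWD}.

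For quasi-linear bidders, exact resistance to collusion with side payments essentially forces posted prices \cite{GH}. Positive results use a prior \cite{CK}, side information about the colluders \cite{KDA}, or smoothing that limits the influence of small groups \cite{MT}. Our measure is a coalitional analogue of the incentive ratio \cite{CDZ}. Auction design for auto-bidders has concentrated on welfare under independent bidding, where second-price and VCG auctions lose a factor of two \cite{ABM,DMMZ}. Auto-bidding dynamics can cycle or be chaotic \cite{PPSSZ,AGPS}, which motivates guarantees that do not assume convergence. We know of no earlier bound on the gain of a coalition of value maximizers over a class of auctions.

Two of our tools come from work on money burning. The expression for bidder surplus in terms of inverse hazard rates is due to Myerson \cite{Mye}, and Hartline and Roughgarden \cite{HR} used it to prove a logarithmic gap between surplus and welfare. Our single-item allocation rule is also not new. It is maximal in distributional range \cite{DD}, and rules of this form were used by Fotakis et al.\ for money burning \cite{FTTZ} and selective verification \cite{FTZ}. Our contribution is its analysis against coalitions of value maximizers, and the proof that no auction does asymptotically better.

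\section{Model: Auction Design against Coordination}\label{sec:model}

\paragraph{Auctions.}
There are $n$ bidders, and one item is sold in each round. An \emph{auction} gives each bidder a measurable message space that contains a null message. It maps a message profile $b$ measurably to winning probabilities $x_i(b)\ge0$ with $\sum_ix_i(b)\le1$ and to expected payments $p_i(b)\ge0$. A bidder who sends the null message (\emph{abstains}) receives and pays nothing. The same auction is used in every round and every market.

\paragraph{Markets and Independent Bidding.}
A \emph{market} is a distribution over finitely many \emph{query types}. Each type specifies a set of participants and a joint distribution of their values $v_i\ge0$, with finite means. Non-participants have value zero and abstain. The bidders know the market. In each round, bidder $i$ sees the type and $v_i$, and its \emph{strategy} maps these to a random message. Its value and payment per round are
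\[
V_i=\E[v_ix_i(b)],\qquad P_i=\E[p_i(b)],
\]
and its RoS constraint is $V_i\ge P_i$. A \emph{best response} maximizes $V_i$ subject to this constraint. In an \emph{equilibrium}, every bidder plays a best response. For a set $S$ we write $V_S=\sum_{i\in S}V_i$ and $P_S=\sum_{i\in S}P_i$. The welfare is $V_{[n]}$, and the optimal welfare is $\mathrm{OPT}=\E[\max_iv_i]$.

\begin{definition}[Efficiency]
The \emph{i.i.d.\ market} $(N,F)$ has one query type, whose participants $N\subseteq[n]$ draw their values independently from $F$. An equilibrium is \emph{$\Pi$-efficient} if its welfare is at least $\mathrm{OPT}/\Pi$. An auction is \emph{$\Pi$-efficient} if every i.i.d.\ market has a $\Pi$-efficient equilibrium.
\end{definition}

This requirement is weak, which makes the lower bound strong. The auction in our upper bound also obtains $\mathrm{OPT}/(2\Pi)$ in every equilibrium of every market.

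\paragraph{Coordinated Bidding.}
Fix an equilibrium and a coalition $S\subseteq[n]$. A \emph{coordination mechanism} chooses the members' messages, while the outside bidders keep their strategies. It may be randomized, and it may depend on the query type, all values, and the outside messages. Superscripts $I$ and $C$ denote the equilibrium and the coordinated outcome. The mechanism is \emph{feasible} if $V_i^C\ge P_i^C$ for every $i\in S$. It is \emph{feasible with side payments} if $V_S^C\ge P_S^C$.

\begin{definition}[Coordination gain]
The \emph{gain} of an auction is the smallest $\Gamma$ such that $V_S^C\le\Gamma\,V_S^I$ for every market, equilibrium, coalition $S$, and feasible coordination mechanism. It is infinite if there is no such $\Gamma$. We write $\Gamma^*(n,\Pi)$ for the infimum of the gain over $\Pi$-efficient auctions.
\end{definition}

\begin{example}[Standard auctions have infinite gain]
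Break ties toward the lower index. With probability $\delta$, bidders 1 and 2 participate, both with value 1. Otherwise bidders 1 and 3 participate, with values $1$ and $1+\delta$. In the first-price auction let everyone bid their value. In the second-price auction do the same, except that bidder 1 bids $1+\delta/2$. Both profiles are equilibria. Bidder 3 wins all of its queries, while bidders 1 and 2 can earn no surplus and would overpay for any further win. So $V^I_{\{1,2\}}=\delta$.

Now let bidder 2 abstain, and let bidder 1 bid $\delta$ on the first type and $1+\delta$ on the second. Bidder 1 obtains value 1 and pays at most $\delta^2+(1-\delta)(1+\delta)=1$. The gain is at least $1/\delta$, for every $\delta\in(0,1)$.
\end{example}

\begin{theorem}[Optimal trade-off]\label{thm:main}
Let $2\le\Pi<n$ and $\ell=\ln n/\ln\Pi$. Then $\Gamma^*(n,\Pi)=\Theta(\ell/\ln(1+\ell))$, with absolute constants. Moreover, uniformly in $n$ and $\Pi$,
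\[
\Gamma^*(n,\Pi)=(1+o(1))\,\frac{\ell}{\ln\ell}\qquad\text{as }\ell\to\infty .
\]
\end{theorem}

Both directions use the following standard description of best responses, proved in Appendix~\ref{app:model}. We call $\kappa$ the bidder's \emph{dual price}. In a truthful auction, $1/\kappa$ is its bid multiplier.

\begin{lemma}\label{lem:dual}
Fix the strategies of the other bidders, and consider the strategies of bidder $i$ with $P_i<\infty$.
\begin{enumerate}
\item[(i)] For every best response there is $\kappa\in[0,1]$ such that it maximizes $V_i-\kappa P_i$ and satisfies $\kappa V_i=\kappa P_i$.
\item[(ii)] A strategy that satisfies $V_i=P_i$ and maximizes $V_i-\kappa P_i$ for some $\kappa\in[0,1)$ is a best response.
\end{enumerate}
\end{lemma}

\section{Coordination Can Pay in Every Efficient Auction}\label{sec:lower}

In this section we show that every efficient auction has a market in which coordination pays. All $n$ bidders, including the outsiders, start in an exact equilibrium, so no member could obtain any of the gain alone.

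\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is $\ell_0$ such that the following holds whenever $\Pi\ge2$ and $\ell=\ln n/\ln\Pi\ge\ell_0$. Every $\Pi$-efficient auction has a market, an equilibrium, a coalition $S$ with $|S|\le\lceil n^\eta\rceil$, and a feasible coordination mechanism such that
\[
V_S^C\ \ge\ (1-\eta)\,\frac{\ell}{\ln\ell}\;V_S^I\ >\ 0 .
\]
The values are independent given the query type. Each member's coordinated message depends only on the query type, its own value, and its own randomness.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We know nothing about the auction except that certain equilibria exist. We therefore build the market by joining i.i.d.\ markets, and we build the coordination mechanism by reusing their equilibrium messages.

Put $\eps=\eta/10$. Throughout, $\ell$ is large in terms of $\eps$, and so is $n\ge2^\ell$. The terms $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ and depend only on $\eps$. Set
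\[
k=\lceil n^\eps\rceil,\qquad g=\lfloor n/k\rfloor,\qquad \tau=\eps^2\ell,\qquad a_0=\eps\ell/2,\qquad a_1=(1-3\eps)\ell .
\]
For $a\in\{a_0,a_1\}$, define the distribution $F_a$ by
\[
1-F_a(z)=\begin{cases}e^{-\tau z},&0\le z\le1,\\ e^{-\tau}z^{-a},&z\ge1.\end{cases}
\]
Let $\sigma F_a$ be the law of $\sigma z$ for $z\sim F_a$. In an equilibrium of an i.i.d.\ market, let $\bar x_i(v)$ and $\bar p_i(v)$ be bidder $i$'s expected allocation and payment given $v_i=v$. Let $X_i=\E[\bar x_i(v_i)]$, so that $\sum_iX_i\le1$.

The next two lemmas say that efficient equilibria of these markets serve high values and leave the bidders almost no surplus. Their proofs are in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:welfare}
Let $(|N|,a)$ be $(k,a_0)$ or $(g,a_1)$, and let $\sigma>0$. Every $\Pi$-efficient equilibrium of $(N,\sigma F_a)$ has welfare at least $(1+\eps/2)\sigma$.
\end{lemma}

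\begin{lemma}\label{lem:margin}
Consider an equilibrium of $(N,\sigma F_a)$ with $a\in\{a_0,a_1\}$, and a bidder $i$ with $V_i>0$ and $V_i\ge\eps\sigma X_i$. Then its dual price $\kappa_i$ satisfies
\begin{equation}\label{eq:thin}
0<1-\kappa_i=O(1/\ell),\qquad V_i=P_i>0,
\end{equation}
and $\kappa_i\bar p_i(v)\le v\bar x_i(v)$ for almost every $v$.
\end{lemma}

\paragraph{Step 1: Extra value is cheap in a large market.}

\begin{lemma}\label{lem:expand}
Let $|N|=g$. Every $\Pi$-efficient equilibrium of $(N,F_{a_1})$ has a bidder $i$ that satisfies \eqref{eq:thin} and has a unilateral deviation with value $V'$ and payment $P'$ such that
\[
V'\ge\frac{\eps\ell}{4}\,V_i,\qquad P'\le\Big(1+\frac{\ln\ell}{a_1}+O(1/\ell)\Big)V' .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:welfare} and $\sum_iX_i\le1$, some bidder has $V_i>0$ and $V_i\ge(1+\eps/2)X_i$. Lemma~\ref{lem:margin} applies to this bidder. Let $c=\ell^{1/a_1}=1+(\ln\ell)/a_1+O(1/\ell)$. Then
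\[
Z:=\E\big[v_i\bar x_i(v_i)\ind\{v_i\ge c\}\big]\ \ge\ V_i-cX_i\ \ge\ \Big(1-\frac{c}{1+\eps/2}\Big)V_i\ \ge\ \frac{\eps}{3}V_i .
\]
In the deviation, the bidder abstains if $v_i<1$, and otherwise plays as if its value were $cv_i$. On $[c,\infty)$, the density of $cv_i$ is $c^{a_1}=\ell$ times that of $v_i$. Hence
\[
V'=\frac{\ell}{c}\,Z\ge\frac{\eps\ell}{4}V_i,\qquad
P'=\ell\,\E\big[\bar p_i(v_i)\ind\{v_i\ge c\}\big]\le\frac{\ell Z}{\kappa_i}=\frac{c}{\kappa_i}V'.\qedhere
\]
\end{proof}

\paragraph{Step 2: A coalition with no outside competition can recover its payments.}
The auction need not be scale-invariant, and its messages need not be numbers, so the members cannot simply shade their bids. They copy an equilibrium of a market with much smaller values.

\begin{lemma}\label{lem:save}
Let $|S|=k$. There are $\sigma>0$, an equilibrium of $(S,\sigma F_{a_0})$, a set $S^+\subseteq S$, and a second strategy profile in this market (the \emph{low profile}) such that:
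\begin{enumerate}
\item[(a)] in the equilibrium, $V_{S^+}\ge(1-2\eps)V_S>0$, and every $i\in S^+$ satisfies \eqref{eq:thin};
\item[(b)] in the low profile, every bidder pays at most $\eps$ times the value it obtains, and every $i\in S^+$ obtains value at least $(1-\eps)V_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\sigma\in\{1,\frac12,\frac13,\dots\}$, choose a $\Pi$-efficient equilibrium of $(S,\sigma F_{a_0})$ and put $Y_i(\sigma)=V_i/\sigma$. Each $Y_i(\sigma)$ is at most the mean of $F_{a_0}$, so the vectors $Y(\sigma)$ have a convergent subsequence. We can therefore choose $\sigma$ and $\sigma'\le\eps\sigma$ with $\|Y(\sigma)-Y(\sigma')\|_\infty\le\eps^2/k$. Take the equilibrium at scale $\sigma$, and let
\[
S^+=\{i\in S: Y_i(\sigma)\ge\eps\max\{X_i,1/k\}\}.
\]
The other bidders contribute at most $2\eps$ to $\sum_iY_i(\sigma)$, and this sum is at least 1 by Lemma~\ref{lem:welfare}. Together with Lemma~\ref{lem:margin}, this proves (a).

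In the low profile, a bidder with value $\sigma z$ plays as it would with value $\sigma'z$ in the equilibrium at scale $\sigma'$. It obtains value $\sigma Y_i(\sigma')$. By the RoS constraint at scale $\sigma'$, it pays at most $\sigma'Y_i(\sigma')\le\eps\sigma Y_i(\sigma')$. For $i\in S^+$ we have $Y_i(\sigma')\ge Y_i(\sigma)-\eps^2/k\ge(1-\eps)Y_i(\sigma)$. This proves (b).
\end{proof}

\paragraph{Step 3: Joining the markets.}
Choose $k$ disjoint groups of $g$ bidders. For each group $N$, fix a $\Pi$-efficient equilibrium of $(N,F_{a_1})$ and take the bidder given by Lemma~\ref{lem:expand}. Let $S$ be the set of these $k$ bidders, and apply Lemma~\ref{lem:save} to $S$. For $i\in S$, superscript $0$ refers to the equilibrium of the market on $S$, and superscript $1$ refers to the equilibrium of its group.

The joined market has an \emph{internal} query type $(S,\sigma F_{a_0})$ of weight 1. For each $i\in S^+$, it also has an \emph{external} type, which is the market of $i$'s group, of weight $w_i=\eps V_i^0/V_i^1$. Bidder $i$ is the only member of $S$ in this type. We leave the weights unnormalized, which affects no ratio.

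A bidder $i\in S^+$ now takes part in two types, where its dual prices may differ. We make them equal by changing its values slightly. Define $\kappa_i\in(0,1)$ and two scale factors by
\[
\frac{1+\eps}{\kappa_i}=\frac1{\kappa_i^0}+\frac{\eps}{\kappa_i^1},\qquad
\rho_i^0=\frac{\kappa_i}{\kappa_i^0},\qquad \rho_i^1=\frac{\kappa_i}{\kappa_i^1}.
\]
By \eqref{eq:thin}, both factors are $1\pm O(1/\ell)$. Multiply $i$'s value by $\rho_i^0$ on the internal type and by $\rho_i^1$ on its external type. On each type, let everyone play the original equilibrium as a function of the unscaled values.

We claim that this is an equilibrium. The distribution of messages on each type is unchanged. A bidder outside $S^+$ takes part in at most one type and has unchanged values, so it still plays a best response. Now let $i\in S^+$. A strategy with unscaled outcomes $(\tilde V^0,\tilde P^0)$ and $(\tilde V^1,\tilde P^1)$ on its two types has
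\[
V_i-\kappa_iP_i=\rho_i^0\big(\tilde V^0-\kappa_i^0\tilde P^0\big)+w_i\rho_i^1\big(\tilde V^1-\kappa_i^1\tilde P^1\big).
\]
The prescribed strategy maximizes both terms. It also satisfies
\[
V_i^I=(\rho_i^0+\eps\rho_i^1)V_i^0=(1+\eps)V_i^0=P_i^0+w_iP_i^1=P_i^I .
\]
By Lemma~\ref{lem:dual}(ii), it is a best response. This proves the claim, and it shows that $0<V_S^I\le(1+\eps)V_S^0$.

\paragraph{Step 4: The coordination mechanism.}
On the internal type, the coalition plays the low profile. Members outside $S^+$ then meet their RoS constraints. Each $i\in S^+$ earns a surplus (value minus payment) of at least
\[
(\rho_i^0-\eps)(1-\eps)V_i^0\ \ge\ (1-3\eps)V_i^0 .
\]
Let $\Lambda=(1-7\eps)\ell/\ln\ell$. On its external type, each $i\in S^+$ plays the deviation of Lemma~\ref{lem:expand} with some probability and abstains otherwise. Since $w_iV'\ge\eps^2\ell V_i^0/4\ge\Lambda V_i^0$, we can choose the probability so that this type contributes unscaled value exactly $\Lambda V_i^0$. On this type, the bidder's payment then exceeds its value by at most
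\[
\Lambda V_i^0\Big(1+\frac{\ln\ell}{a_1}+O(1/\ell)-\rho_i^1\Big)
=\Big(\frac{1-7\eps}{1-3\eps}+o(1)\Big)V_i^0\ \le\ (1-3\eps)V_i^0 .
\]
Its own surplus covers this loss, so the mechanism is feasible. Finally,
\[
\frac{V_S^C}{V_S^I}\ \ge\ \frac{(1-o(1))\,\Lambda V^0_{S^+}}{(1+\eps)V_S^0}
\ \ge\ (1-o(1))\frac{(1-2\eps)(1-7\eps)}{1+\eps}\cdot\frac{\ell}{\ln\ell}
\ \ge\ (1-10\eps)\frac{\ell}{\ln\ell}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\begin{remark}
The gain is widely shared. Every member of $S^+$ multiplies its own value by at least $(1-\eta)\ell/\ln\ell$. The other members hold at most a $2\eps$ fraction of $V_S^I$, and together they lose at most $\eps^2\sigma\le\eps^2V_S^I$.
\end{remark}

\section{A Truthful Auction Attains the Optimal Gain}\label{sec:upper}

The lower bound exploits the fact that a small increase in price buys a large increase in allocation. We now show that limiting this response is enough to control every coalition.

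\begin{definition}[Norm auction]
Fix $q>1$. In the \emph{$q$-norm auction}, messages are bids $b_i\ge0$, and the null message is 0. We set $x(0)=0$, and otherwise
\[
x_i(b)=n^{-1/q}\Big(\frac{b_i}{\|b\|_q}\Big)^{q-1}.
\]
The payments are the truthful ones, $p_i(b)=b_ix_i(b)-\int_0^{b_i}x_i(z,b_{-i})\,dz$.
\end{definition}

H\"older's inequality gives $\sum_ix_i(b)\le1$. Our bounds are stated in terms of
\[
A(\mu)=1+\frac{\mu^q-1}{q}\quad(\mu\ge1),\qquad C_q=\inf_{\mu>1}\frac{A(\mu)}{\mu-1}.
\]
Choosing $\mu^q=1+tq$ and using $\mu-1\ge\ln\mu$ gives $C_q\le(1+t)q/\ln(1+tq)$. With $t=1$ and $t=1/\ln q$, respectively, we obtain
\begin{equation}\label{eq:Cq}
C_q\le\frac{2q}{\ln(1+q)},\qquad C_q\le(1+o(1))\frac{q}{\ln q}\quad\text{as }q\to\infty .
\end{equation}

\begin{theorem}\label{thm:upper}
The $q$-norm auction has the following properties.
\begin{enumerate}
\item[(a)] Its gain is at most $C_q+3\sqrt{C_q}+1$.
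\item[(b)] In every equilibrium, every coordination mechanism that is feasible with side payments has $V_S^C\le2C_qV_S^I$.
\item[(c)] It is $n^{1/q}$-efficient, and every equilibrium of every market has welfare at least $\mathrm{OPT}/(2n^{1/q})$.
\end{enumerate}
\end{theorem}

For example, $\mu=1.6$ shows that $C_4<4$. With 16 bidders, the 4-norm auction is therefore 2-efficient, and no coalition can multiply its value by 8, even with side payments.

The next theorem replaces equilibrium by the assumption that the bidders overbid, as in \cite{GZFL}. Here $V$ and $P$ denote sums of $v_{i,t}x_i$ and $p_i$ over $T$ rounds.

\begin{theorem}\label{thm:dynamic}
In the $q$-norm auction, take any sequence of values and any two sequences of bids $(b_t^I)$ and $(b_t^C)$ that agree outside $S$. Suppose that $b^I_{i,t}\ge v_{i,t}$ for all $i\in S$ and all $t$, and that $P_S^I\le V_S^I+R$ and $P_S^C\le V_S^C+R$ for some $R\ge0$. Then
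\[
V_S^C\le2C_q\,(V_S^I+R).
\]
\end{theorem}

\begin{corollary}\label{cor:md}
Fix any sequence of values in $[0,B]$ and any sequence of outside bids. Suppose that under independent bidding the members run the mirror-descent auto-bidder of \cite[Algorithm 3]{GZFL} in the $q$-norm auction, with feedback $v_{i,t}x_i(b_t)-p_i(b_t)$. Then any coordinated bids with total RoS violation $o(T)$ satisfy $V_S^C\le2C_qV_S^I+o(T)$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:md}.

\subsection{A One-Round Inequality}

Let $W(b)=b\cdot x(b)$, which equals $n^{-1/q}\|b\|_q$. We isolate four properties of the auction, so that we can reuse the proofs in Section~\ref{sec:position}.
\begin{enumerate}
\item[(P1)] $y\cdot x(b)\le W(y)$ for all $y,b\in\R_+^n$.
\item[(P2)] $x_i(b)$ is nonincreasing in $b_j$ for $j\ne i$.
\item[(P3)] $x_i(\mu b_i,b_{-i})\le\mu^{q-1}x_i(b)$ for $\mu\ge1$.
\item[(P4)] $x_i$ is continuous in $b_i>0$. If $x_i(\tilde b_i,b_{-i})=x_i(b)$ for every $i$, then $\tilde b$ and $b$ give the same allocation and payments.
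\end{enumerate}
Property (P1) is H\"older's inequality, and (P2) and (P3) follow from the formula. For (P4), note that $x_i$ is strictly increasing in $b_i$ unless $b_{-i}=0$, and that $x_i>0$ exactly when $b_i>0$. So $\tilde b\ne b$ is possible only if the same single bidder is the only positive bidder in both profiles. That bidder receives $n^{-1/q}$ for free in both.

By (P1), $W$ is convex and nondecreasing, and $x(b)$ is a subgradient at $b$. Hence
\[
W(b)-W(0,b_{-i})=\int_0^{b_i}x_i(z,b_{-i})\,dz=b_ix_i(b)-p_i(b).
\]
By (P2), this increment is nonincreasing in $b_{-i}$. Adding the bids of a set $J$ one at a time now gives two facts. First, $W(b)-W(0_J,b_{-J})$ is nonincreasing in $b_{-J}$. Second, it is at least $\sum_{i\in J}(b_ix_i(b)-p_i(b))$, which rearranges to
\begin{equation}\label{eq:ext}
\sum_{i\in J}p_i(b)\ \ge\ W(0_J,b_{-J})-\sum_{j\notin J}b_jx_j(b).
\end{equation}

\begin{lemma}\label{lem:key}
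Let $b$ and $b'$ agree outside $S$. Let $J\subseteq S$, $\mu\ge1$, and $z\in\R^S$ with $0\le z_i\le b_i$. Then, with $0/0=0$,
\begin{align*}
\sum_{i\in J}\big(\mu z_ix_i(b')-p_i(b')\big)
&\le W(\mu z,b_{-S})-W(0_S,b_{-S})\\
&\le A(\mu)\sum_{i\in S}\Big(z_ix_i(b)+\Big(1-\frac{z_i}{b_i}\Big)p_i(b)\Big).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:ext} at $b'$ and then (P1), the left side is at most $W(\mu z_J,b'_{-J})-W(0_J,b'_{-J})$. Setting the bids of $S\setminus J$ to zero can only increase this difference. The first inequality follows because $W$ is nondecreasing.

For the second inequality, the left side is convex in $z$ and the right side is affine. So it suffices to check the vertices of the box $0\le z\le b_S$. At a vertex, $z_i=b_i$ on some set $Q\subseteq S$ and $z_i=0$ on $S\setminus Q$. Define
\[
\phi(t)=\sum_{i\in Q}b_i\,x_i(tz,b_{-S}).
\]
This is a subgradient of the convex function $t\mapsto W(tz,b_{-S})$. Hence $\phi(t)\le\phi(1)$ for $t\le1$. For $t\ge1$, (P2) and (P3) give $\phi(t)\le t^{q-1}\phi(1)$. Therefore
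\[
W(\mu z,b_{-S})-W(0_S,b_{-S})=\int_0^\mu\phi(t)\,dt\le A(\mu)\,\phi(1).
\]
Next apply \eqref{eq:ext} to $S\setminus Q$:
\[
\sum_{i\in S\setminus Q}p_i(b)\ \ge\sum_{j\notin S\setminus Q}b_j\big(x_j(z,b_{-S})-x_j(b)\big)\ \ge\ \phi(1)-\sum_{i\in Q}b_ix_i(b).
\]
The last step drops the terms of the outside bidders, which are nonnegative by (P2). Combining the last two displays proves the inequality at the vertex.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dynamic}, \ref{thm:upper}, and \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
When $b_S\ge v_S$, Lemma~\ref{lem:key} with $J=S$ and $z=v_S$ gives
\begin{equation}\label{eq:round}
\sum_{i\in S}\big(\mu v_ix_i(b')-p_i(b')\big)\le A(\mu)\sum_{i\in S}\big(v_ix_i(b)+p_i(b)\big).
\end{equation}
Summing over rounds, $(\mu-1)V_S^C-R\le A(\mu)(2V_S^I+R)$. Since $A(\mu)\ge1$, this gives $(\mu-1)V_S^C\le2A(\mu)(V_S^I+R)$. Now optimize over $\mu$.
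\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an equilibrium with bids $b$ and dual prices $\kappa_i$, a coalition $S$, and $\zeta>0$. We first show that the members can be assumed to overbid. For $i\in S$, put
\[
\tilde b_i=\begin{cases}v_i/\kappa_i,&\text{if }\kappa_i>0\text{ and }v_i>0,\\ \max\{b_i,(1+\zeta)v_i\},&\text{otherwise.}\end{cases}
\]
If $\kappa_i>0$, the bid $v_i/\kappa_i$ maximizes $v_ix_i-\kappa_ip_i$ against every $b_{-i}$ and has finite expected payment. By Lemma~\ref{lem:dual}(i), $b_i$ is almost surely a maximizer as well. When $v_i=0$, this means $p_i(b)=0$. When $v_i>0$, it means $\int_{b_i}^{\tilde b_i}(x_i(z,b_{-i})-x_i(b))\,dz=0$, so $x_i(\tilde b_i,b_{-i})=x_i(b)$ by monotonicity and continuity. If $\kappa_i=0$, raising the bid to $\tilde b_i$ cannot increase $V_i$, so the same equality holds almost surely.

By (P4), replacing $b_S$ by $\tilde b_S$ changes no allocation or payment. We make this replacement, after which $b_S\ge v_S$.

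\emph{Part (a).} Split $S$ into $L=\{i\in S:\kappa_i\ge1/(1+\zeta)\}$ and $H=S\setminus L$. Apply Lemma~\ref{lem:key} with $J=L$, with $z_i=v_i/\kappa_i$ on $L$, and with $z_i=0$ on $H$. For $i\in L$, either $z_i=b_i$ or $p_i(b)=0$, so its payment term on the right vanishes. Take expectations, and use the members' RoS constraints on both sides:
\[
(\mu-1)V_L^C\le A(\mu)\big((1+\zeta)V_L^I+P_H^I\big)\le A(\mu)(1+\zeta)V_S^I .
\]
Apply the lemma again with $J=H$, $\mu=1$, $z_i=(1+\zeta)v_i\le b_i$ on $H$, and $z_i=0$ on $L$:
\[
\zeta V_H^C\le(1+\zeta)V_H^I+P_S^I\le(2+\zeta)V_S^I .
\]
Hence $V_S^C\le\big((1+\zeta)C_q+2/\zeta+1\big)V_S^I$. Choose $\zeta=1/\sqrt{C_q}$.

\emph{Part (b).} Taking expectations in \eqref{eq:round} gives $(\mu-1)V_S^C\le2A(\mu)V_S^I$.

\emph{Part (c).} Use the second inequality of Lemma~\ref{lem:key} with $S=[n]$, $\mu=1$, and $z=v$. In every equilibrium,
\[
n^{-1/q}\,\mathrm{OPT}\le\E[W(v)]\le V_{[n]}^I+P_{[n]}^I\le2V_{[n]}^I .
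\]
Now take an i.i.d.\ market. Truthful bidding has welfare $\E[W(v)]\ge n^{-1/q}\,\mathrm{OPT}$, and it gives all participants the same value $V$ and payment $P$. If $P>0$, then $V>P$, because every positive bid wins with positive probability. Multiplying all bids by $V/P$ preserves the allocation and makes every RoS constraint tight. This is an equilibrium by Lemma~\ref{lem:dual}(ii) with $\kappa=P/V$. If $P=0$, then all values are zero or there is one participant, and truthful bidding is itself an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $q=\ell$ we have $n^{1/q}=\Pi$. Theorem~\ref{thm:upper} and \eqref{eq:Cq} give $\Gamma^*\le4\ell/\ln(1+\ell)$ and $\Gamma^*\le(1+o(1))\ell/\ln\ell$. Theorem~\ref{thm:lower} gives the matching lower bound as $\ell\to\infty$. For bounded $\ell$ it suffices that $\Gamma^*\ge1$. This holds because an efficient auction has an equilibrium with positive value, which a coalition may simply keep playing.
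\end{proof}

\section{Extension to Position Auctions}\label{sec:position}

Suppose now that each round offers $K\le n$ slots with click rates $\alpha_1\ge\dots\ge\alpha_K>0$, normalized to sum to 1. An auction chooses a random assignment that gives each bidder at most one slot, and $x_i$ is bidder $i$'s expected click rate. The optimal welfare is the expected value of the best assignment. The other definitions are unchanged. This class of auctions contains GSP, VCG, and the generalized first-price auction.

For $r\le K$, let $y^{(r)}(b)$ maximize $\sum_ib_iy_i^{1-1/q}$ over $y\in[0,1]^n$ with $\sum_iy_i\le r$, taking $y_i=0$ when $b_i=0$. With $\alpha_{K+1}=0$, the \emph{position $q$-norm auction} uses
\[
x_i(b)=n^{-1/q}\sum_{r=1}^K(\alpha_r-\alpha_{r+1})\,y_i^{(r)}(b)^{1-1/q}
\]
and truthful payments. For $K=1$ it is the auction of Section~\ref{sec:upper}.

\begin{theorem}\label{thm:position}
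For all click rates, Theorems~\ref{thm:upper} and \ref{thm:dynamic} hold for the position $q$-norm auction. Theorem~\ref{thm:lower} holds for position auctions with $K\le n^{\eta/50}$. Consequently, if $\Pi\ge2$ and $K=n^{o(1)}$, the smallest gain of a $\Pi$-efficient position auction is $(1+o(1))\ell/\ln\ell$ as $\ell\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:position}.

\section{Discussion}

The advantage of coordination found in \cite{GZFL} is not specific to the second-price rule. In the worst case, it grows with the number of bidders in every prior-free, memoryless auction without subsidies that keeps a constant fraction of the welfare. The choice of format still matters: the gain is infinite for first-price and second-price auctions, and $\Theta(\log n/\log\log n)$ for the norm auction at constant $\Pi\ge2$. Several questions lie outside our results.

\begin{itemize}
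\item \emph{Outside bidders who react:} Both bounds hold the outside strategies fixed. We do not bound the gain after rival auto-bidders have adjusted to the coalition.
\item \emph{Memory and side information:} Step 2 uses the fact that the auction cannot tell a coalition from bidders with small values. A platform with value predictions, or one that links rounds, may do better.
\item \emph{Side payments:} When members can pool their RoS constraints, we determine the leading constant only to lie between 1 and 2.
\item \emph{Nearly full efficiency:} The upper bound holds for all $\Pi>1$, but we prove tightness only for $\Pi\ge2$. The norm auction also leaves the item unsold with positive probability, and the best gain among auctions that always sell remains open.
\end{itemize}

\appendix

\section{Omitted Proof in Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
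Let $(V^*,P^*)$ be the outcome of the strategy in question.

(i) Strategies can be mixed, so the attainable pairs $(V,V-P)$ form a convex set. This set is disjoint from the open quadrant $(V^*,\infty)\times(0,\infty)$. A separating line has a nonnegative normal, which we scale to $(1-\kappa,\kappa)$. Thus every strategy satisfies $V-\kappa P\le(1-\kappa)V^*$. For the best response itself this says $\kappa(V^*-P^*)\le0$, and the RoS constraint forces equality. So the best response attains the bound $(1-\kappa)V^*$.

(ii) If $V\ge P$, then $(1-\kappa)V\le V-\kappa P\le V^*-\kappa P^*=(1-\kappa)V^*$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:welfare}}

Since $\Pi\ge2$, we have $\tau\le\eps^2\ln n/\ln2\le1.5\,\eps^2\ln n$. The number of values above $\sigma\Pi^{1+\eps}$ is binomial, with mean
\[
|N|\,e^{-\tau}\,\Pi^{-(1+\eps)a}\ \ge\ |N|\,n^{-1.5\eps^2-(1+\eps)a/\ell}.
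\]
For $(k,a_0)$, this is at least $n^{\eps/2-2\eps^2}$. For $(g,a_1)$, we have $g\ge n^{1-\eps}/4$, so it is at least $n^{\eps}/4$. Since $\eps<1/10$, both means are at least $n^{\eps/4}$ for large $n$. Some value therefore exceeds $\sigma\Pi^{1+\eps}$ with probability $1-o(1)$, and
\[
\mathrm{OPT}/\Pi\ \ge\ (1-o(1))\,\sigma\Pi^\eps\ \ge\ (1-o(1))\,\sigma2^\eps\ \ge\ (1+\eps/2)\sigma .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:margin}}

Drop the index $i$. For a message $\beta$, let $\hat x(\beta)$ and $\hat p(\beta)$ be the expected allocation and payment against the other bidders' strategies. By independence, they do not depend on the bidder's value. Define
\[
u(v)=\sup\{v\hat x(\beta)-\kappa\hat p(\beta):\ \hat p(\beta)<\infty\}.
\]
This function is convex and 1-Lipschitz. Since payments are nonnegative and the bidder can abstain, $u\ge0$ and $u(0)=0$.

The bidder can make $V-\kappa P$ arbitrarily close to $\E[u(v)]$. To do so, it rounds its value to a fine finite grid, sends a nearly optimal message for the grid point, and abstains above a large cutoff. By Lemma~\ref{lem:dual}(i), the equilibrium strategy therefore satisfies
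\[
v\bar x(v)-\kappa\bar p(v)=u(v)\ge0\qquad\text{for almost every }v.
\]
This proves the last assertion of the lemma. It also shows that $\bar x(v)$ is a subgradient of $u$ at almost every $v$, so $u(v)=\int_0^v\bar x(z)\,dz$. Using $\kappa V=\kappa P$,
\[
(1-\kappa)V=V-\kappa P=\E[u(v)]=\int_0^\infty\bar x(z)\Pr[v>z]\,dz .
\]
The right side is positive because $V>0$. The ratio of $\Pr[v>z]$ to the density of $v$ is $\sigma/\tau$ for $z<\sigma$ and $z/a$ for $z>\sigma$. So the right side is at most $\sigma X/\tau+V/a$. Since $\sigma X\le V/\eps$,
\[
0<1-\kappa\le\frac1{\eps\tau}+\frac1a=O(1/\ell).
\]
In particular $\kappa>0$, which gives $V=P$.\qed

\section{Omitted Proof in Section~\ref{sec:upper}}\label{app:md}

\begin{proof}[Proof of Corollary~\ref{cor:md}]
The algorithm starts at $\lambda_1=1$, bids $(1+1/\lambda_t)v_t$, and updates $h'(\lambda_{t+1})=h'(\lambda_t)-g_t/\sqrt T$. Here $g_t$ is the feedback, and $h'$ is an increasing bijection from $(0,\infty)$ to $\R$. The argument in \cite[Appendix B.1, Step 2]{GZFL} shows that if $g_t\ge-B/\lambda_t$ in every round, then $\sum_t\max\{g_t,-B\}\ge-R_T$ for a deterministic $R_T=o(T)$. The hypothesis holds here because $p_i\le b_ix_i$. So each member's clipped payments $\min\{p_i,v_ix_i+B\}$ sum to at most $V_i^I+R_T$.

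Inequality \eqref{eq:round} remains true with clipped payments on the right. Indeed, if some payment is clipped, the right side is at least $A(\mu)B\ge\mu B$, while the left side is at most $\mu B$. The proof of Theorem~\ref{thm:dynamic} now applies with $R=o(T)$.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:position}}\label{app:position}

\begin{proof}[Proof of Theorem~\ref{thm:position}]
\emph{Lower bound.} The proof of Theorem~\ref{thm:lower} uses the supply only through $\sum_ix_i\le1$ and Lemma~\ref{lem:welfare}. The first still holds. For the second, the number of values above $\sigma\Pi^{1+\eps}$ is binomial with mean at least $n^{\eps/4}$, while $K\le n^{\eps/5}$. By Chebyshev's inequality, such values fill all slots with probability $1-o(1)$. So the bound on $\mathrm{OPT}$ is unchanged.

\emph{Feasibility.} Let $x_i^{(r)}=n^{-1/q}(y_i^{(r)})^{1-1/q}\le1$. The weighted AM--GM inequality gives $x_i^{(r)}\le(1-1/q)y_i^{(r)}+1/(qn)$, so $\sum_ix_i^{(r)}\le r$. Any $j$ coordinates of $x$ therefore sum to at most
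\[
\sum_{r=1}^K(\alpha_r-\alpha_{r+1})\min\{j,r\}=\sum_{r\le\min\{j,K\}}\alpha_r .
\]
A nonnegative vector with this property is the image of $\alpha$ (padded with zeros) under a doubly substochastic matrix, and such a matrix is a mixture of partial permutation matrices \cite[Chapter 2]{MOA}. So $x$ comes from a random assignment.

\emph{Properties (P1)--(P4).} We first check them for each $x^{(r)}$. Property (P1) holds because $x^{(r)}(b)$ maximizes $b\cdot x$ over a fixed set. If at most $r$ bids are positive, then $y_i^{(r)}=\ind\{b_i>0\}$, and we put $\theta=0$. Otherwise the optimality conditions give
\[
y_i^{(r)}=\min\{1,(b_i/\theta)^q\},\qquad\text{where $\theta>0$ is the unique solution of }\sum_j\min\{1,(b_j/\theta)^q\}=r .
\]
The threshold $\theta$ is nondecreasing in every bid and continuous in every positive bid. This gives (P2), (P3), and the continuity in (P4).

For the rest of (P4), suppose $x_i^{(r)}(\tilde b_i,b_{-i})=x_i^{(r)}(b)$ for every $i$. Then $b$ and $\tilde b$ have the same positive bidders. If there are at most $r$ of them, both profiles give the same allocation for free. Otherwise, fix a positive bidder $i$. The equation
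\[
\sum_{j\ne i}\min\{1,(b_j/\theta)^q\}=r-y_i^{(r)}
\]
determines $\theta$, because its right side is less than the number of other positive bids. So the change from $b_i$ to $\tilde b_i$ preserves $\theta$, and $\min\{b_i,\theta\}=\min\{\tilde b_i,\theta\}$. As this holds for every $i$, the profiles $b$ and $\tilde b$ have the same threshold and allocation. Finally,
\[
p_i^{(r)}(b)=\int_0^{\min\{b_i,\theta\}}\big(x_i^{(r)}(b)-x_i^{(r)}(z,b_{-i})\big)\,dz .
\]
Lowering a bid does not raise the threshold, so the integrand depends only on the bids truncated at $\theta$. The payments therefore agree.

Properties (P1)--(P3) pass to nonnegative combinations. So does (P4): every $x_i^{(r)}$ is nondecreasing in $b_i$, so equality for $x_i$ implies equality for each component of positive weight.

\emph{Efficiency.} Comparing $y^{(r)}$ with the indicator of the $r$ highest values shows $\E[W(v)]\ge n^{-1/q}\,\mathrm{OPT}$. The allocation is scale-invariant and is positive for positive bids, so the proof of Theorem~\ref{thm:upper}(c) applies when $P>0$. If $P=0$ and the values are not almost surely zero, then $\alpha_r=\alpha_{r+1}$ for every $r\le K$ below the number of participants. Every positive bid then receives the largest possible allocation, so truthful bidding is an equilibrium.

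The remaining arguments of Section~\ref{sec:upper} use only (P1)--(P4), and they apply without change.
\end{proof}

\end{document}
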